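# Learning Energy-based Models in Polynomial Time with Auto-encoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** An energy-based GAN is meant to deliver two objects: an energy, computed as the reconstruction error of an auto-encoder, and a generator. Its original theory assumes infinite capacity and bounds neither data nor computation. We show that both objects can be learned in polynomial time for non-parametric classes of distributions on $\mathbb R^n$. Suppose that the true energy is convex with condition number $\kappa$. A polynomial denoising auto-encoder of degree $O(\kappa/\sqrt\varepsilon)$, trained by least squares, then yields an energy within $\varepsilon$ nats per dimension of the data. No partition function and no contrastive sample is needed. The exponent $1/\sqrt\varepsilon$ is optimal for statistical query algorithms. The guarantee extends to hard constraints and to non-convex energies of bounded susceptibility. For every strongly convex energy we also learn a generator with squared Wasserstein error $\varepsilon$ per dimension. Finally, polynomially many samples suffice to learn every log-concave density to $\varepsilon$ nats per dimension.

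## 1 Introduction

### 1.1 Energy-based models

An energy-based model describes data in $\mathbb R^n$ by a function $D$ that should be small on the data and large elsewhere (LeCun et al., 2006). The second demand is the difficult one, since the rest of the space has exponentially more volume. The Gibbs density $p_D=e^{-D}/Z$ accounts for both demands. The quantity $\mathrm{KL}(p_{data}\|p_D)/n$ is its excess log-loss in *nats per dimension*, the scale on which density models are usually compared.

Even convex energies are hard to learn. In total variation they require exponentially many samples (Kur et al., 2019; see also Goyal & Rademacher, 2009). On the other hand, a Gaussian fit is always within a constant number of nats per dimension. This is a form of the slicing theorem (Bobkov & Madiman, 2011; Klartag & Lehec, 2025). We ask whether polynomial resources can make that constant arbitrarily small.

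### 1.2 Energy-based GANs

Zhao, Mathieu and LeCun (2016) take the reconstruction error of an auto-encoder as the energy, and let a trained generator supply the points at which it is raised. They prove that, with infinite capacity, the generator matches the data at a Nash equilibrium. At that equilibrium the energy is constant on the data. They also argue that a regularized auto-encoder can shape an energy from real samples alone. This possibility matters because contrastive methods are suspected of scaling exponentially with the dimension (Dawid & LeCun, 2023).

### 1.3 Polynomial auto-encoders

We prove that real samples and a polynomial-size auto-encoder are enough, without assuming any parametric form for the true energy. The main tool is a dimension-free inequality. Under a strongly log-concave law, Gaussian noise damps the functions orthogonal to low-degree polynomials at least as fast as it does under the Gaussian law.

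The paper establishes:

- A polynomial-time algorithm whose reconstruction error is an energy within $\varepsilon$ nats per dimension of the data. It covers all well-conditioned convex energies and a class of non-convex ones.
- A polynomial-time algorithm that learns a generator, in Wasserstein distance, for every strongly convex energy.
- A polynomial sample bound for all convex energies, which also determines the volume radius of any convex body within a factor $1+\varepsilon$.
- A statistical query lower bound that matches the exponent of the first algorithm and excludes learning in total variation.

Throughout, "polynomial" refers to $n$, with the accuracy and the conditioning fixed. The algorithms use linear algebra on samples. We make no claim about adversarial gradient training.

## 2 The model

Let $X\sim p=p_{data}=e^{-V}$ on $\mathbb R^n$, with $n\ge2$, and let $h$ denote differential entropy. The letters $c,C$ denote positive universal constants, and $0<\varepsilon<1$. Running time counts real arithmetic operations. We write $\xi$ for an independent standard Gaussian vector and $\mathcal P_k$ for the polynomials of degree at most $k$. Vectors and tensors carry the Euclidean norm, and operators act on them componentwise.

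We call $V$ *strongly convex* if $V-|x|^2/2$ is convex, the value $+\infty$ being allowed. This normalization fixes the unit of length.

We say that $p$ has *susceptibility* at most $\chi\ge1$ if, for all $t\ge0$ and $\theta\in\mathbb R^n$, the function $p(x)e^{\theta\cdot x-t|x|^2/2}$ is integrable and, once normalized, has covariance at most $\chi I$.

By the inequality of Brascamp & Lieb (1976), if $W-|x|^2/(2a)$ is convex, then $\operatorname{Var}f\le a\,\mathbb E|\nabla f|^2$ under the density $e^{-W}$. Strongly convex energies therefore have $\chi=1$.

Let $Y_s=X+B_s$, where $B$ is an independent Brownian motion. Write $p_s=e^{-U_s}$ for its density and $a_s(y)=\mathbb E[X\mid Y_s=y]$ for the optimal denoiser. Differentiating the convolution gives

$$\nabla U_s=\frac{y-a_s}{s},\qquad \nabla a_s=\frac{\operatorname{Cov}(X\mid Y_s=y)}{s}.\tag{1}$$

The conditional covariance is at most $\chi I$, and at most $\frac s{1+s}I$ in the strongly convex case. Hence

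$$\frac{w'(s)}{w(s)}I\preceq\nabla^2U_s\preceq\frac Is,\qquad w(s)=\begin{cases}1+s&\text{if $V$ is strongly convex,}\\ se^{\chi/s}&\text{in general.}\end{cases}\tag{2}$$

The norm of $L^2(p_s)$ is $\|\cdot\|_s$, and $\operatorname{dist}_s$ is the corresponding distance.

### 2.1 Objective functional

Fix positive integers $k$, $T$ and $1/\Delta$. The encoder draws $t$ uniformly from $\{0,\Delta,\dots,T-\Delta\}$ and returns

$$Enc(x)=(t,\ tx+\sqrt t\,\xi).$$

The decoder is $Dec(t,\theta)=R_t(\theta)$, where each $R_t:\mathbb R^n\to\mathbb R^n$ is a polynomial map of degree at most $k$. It is fitted by least squares on real samples. The energy is

$$D(x)=\frac T2\,\mathbb E\,|Dec(Enc(x))-x|^2+\frac n2\log\frac{2\pi e}{T},\tag{3}$$

where the expectation is over the encoder. Thus $D$ is an explicit polynomial of degree at most $2k$.

### 2.2 Optimality of the solution

**Theorem 1.** *Assume one of the following.*

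*(a) $V$ is strongly convex and $\nabla V$ is $\kappa$-Lipschitz on $\mathbb R^n$. Take $k=\lceil3\kappa/\sqrt\varepsilon\rceil$.*

*(b) $V$ is strongly convex and $\operatorname{Cov}X\succeq I/\kappa$. Take $k=O(\kappa^2\varepsilon^{-7/2})$.*

*(c) $p$ has susceptibility at most $\chi$ and Fisher information at most $n$. Take $k=e^{O(\chi/\varepsilon)}$.*

*For suitable $T$ and $\Delta$, training takes $(nk)^{O(k)}$ samples and operations, and with probability at least $0.9$,*

$$Z=\int e^{-D}\le1,\qquad \mathbb E\,D(X)\le h(p)+\varepsilon n.$$

*In particular, $\mathrm{KL}(p\|p_D)\le\varepsilon n$.*

Case (b) needs no smoothness and allows the data to be confined to a convex set. Case (c) needs no convexity.

*Proof.* We first show that $Z\le1$ for every decoder. Let $q$ be the density of the output of the chain

$$\theta_0=0,\qquad \theta_{t+\Delta}\sim\mathcal N(\theta_t+\Delta R_t(\theta_t),\Delta I),\qquad x\sim\mathcal N(\theta_T/T,I/T).$$

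Fix $x$ and compare this chain with the path $\theta_t=tx+B_t$, whose increments have mean $\Delta x$. By Jensen's inequality, $-\log q(x)$ is at most the KL divergence between the two path laws plus the expected log-loss of the last step. This gives

$$-\log q(x)\le\frac\Delta2\sum_t\mathbb E|x-R_t(tx+B_t)|^2+\frac n2\log\frac{2\pi e}T=D(x).$$

So $e^{-D}\le q$ and $Z\le1$.

Next, let $m_k(t)$ be the least population risk of a degree-$k$ decoder at level $t$, and let $m(t)$ be the least risk of any decoder. Then

$$m_k(t)=m(t)+e_k(1/t),\qquad e_k(s):=\operatorname{dist}_s(a_s,\mathcal P_k)^2.$$

The function $m_k$ is non-increasing. Indeed, a noisier code can be simulated from a cleaner one, and averaging the decoder over the added noise preserves its degree without increasing its risk. Also $m_k(0)\le\chi n$, with $\chi=1$ in (a) and (b). Therefore

$$\Delta\sum_t m_k(t)\le\int_0^Tm_k(t)\,dt+\Delta\chi n.$$

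Take $1/\Delta=\lceil2\chi/\varepsilon\rceil$. By lemma 3 in appendix A, $(nk\chi T/\varepsilon)^{O(k)}$ samples ensure, with probability $0.9$, that every fitted $R_t$ has risk at most $m_k(t)+\varepsilon n/(2T)$. For the parameters chosen below this number is $(nk)^{O(k)}$.

The identity of Guo et al. (2005) states that $\frac12\int_0^Tm(t)\,dt=h(p_{1/T})-\frac n2\log\frac{2\pi e}T$. We obtain

$$\mathbb E D(X)-h(p)\le\big[h(p_{1/T})-h(p)\big]+\frac12\int_{1/T}^\infty\frac{e_k(s)}{s^2}\,ds+\frac{\varepsilon n}2.\tag{4}$$

It remains to bound each of the first two terms by $\varepsilon n/4$. For strongly convex $V$ and Lipschitz $f$, lemma 2 in appendix A gives

$$\int_0^\infty\operatorname{dist}_s\big(\mathbb E[f(X)\mid Y_s],\mathcal P_k\big)^2\frac{ds}{1+s}\le\frac{4\,\mathbb E|\nabla f(X)|^2}{(k+1)^2}.\tag{5}$$

(a) We have $h(p_s)\le\mathbb EV(Y_s)\le h(p)+\kappa ns/2$, so $T=\lceil2\kappa/\varepsilon\rceil$ handles the first term. Take $f=\nabla V-x$, which is $(\kappa-1)$-Lipschitz. Since $\mathbb E[\nabla V(X)\mid Y_s]=\nabla U_s$, equation (1) gives

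$$\mathbb E[f(X)\mid Y_s=y]=\frac ys-\frac{1+s}s\,a_s(y).$$

The term $y/s$ is a polynomial. So (5) yields

$$\frac12\int_0^\infty\frac{1+s}{s^2}\,e_k(s)\,ds\le2n\Big(\frac{\kappa-1}{k+1}\Big)^2\le\frac{\varepsilon n}4.$$

(b) By lemma 4 in appendix A, the first term is at most $6n(\kappa^2/T)^{1/3}$. Take $T=\lceil24^3\kappa^2/\varepsilon^3\rceil$. Apply (5) with $f=x$, and use $(1+s)/s^2\le2T^2$ for $s\ge1/T$. The second term is then at most $4nT^2/(k+1)^2$. Take $k=\lceil4T/\sqrt\varepsilon\rceil$.

(c) Fisher information decreases under convolution, so de Bruijn's identity bounds the first term by $n/(2T)$. Take $T=\lceil2/\varepsilon\rceil$. Apply the general form of lemma 2 with $f=x$, $s_0=1/T$ and $w=se^{\chi/s}$. Here $\|\nabla a_{s_0}\|_{s_0}^2\le n\chi^2T^2$, and $w(s)/s^2\le Te^{\chi T}$ for $s\ge s_0$. The second term is thus at most $2n\chi^2T^2e^{2\chi T}/(k+1)^2$. Take $k=\lceil3\chi Te^{\chi T}/\sqrt\varepsilon\rceil$.

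Finally, $\mathrm{KL}(p\|p_D)=\mathbb ED(X)-h(p)+\log Z$. ∎

#### 2.2.1 Connection to contrastive training

The bound $Z\le1$ implies $\operatorname{vol}\{D\le u\}\le e^u$. The noise in the encoder therefore limits the volume of the low-energy region, which is the task usually given to contrastive samples.

Consider also the game in which the generator is rewarded for its entropy (Kim & Bengio, 2016; Dai et al., 2017). The discriminator pays

$$\sup_q\ \big\{\mathbb E_pD-\mathbb E_qD+h(q)\big\}=\mathbb E_pD+\log Z.$$

No discriminator pays less than $h(p)$. By theorem 1, the auto-encoder is within $\varepsilon n$ of optimal against generators of unlimited capacity, although it never sees a generated sample.

### 2.3 Learning the generator

A good log-loss per dimension does not guarantee good samples, since a model can waste most of its mass at the cost of a few nats. The next theorem controls the samples themselves.

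**Theorem 2.** *Let $V$ be any strongly convex energy. Using $n^{\mathrm{poly}(1/\varepsilon)}$ samples and operations, one can construct a generator $G$ with Gaussian input, computable in the same time, such that with probability at least $0.9$,*

$$W_2^2(p_G,p)\le\varepsilon n.$$

*Proof.* Appendix B gives the construction and its analysis. ∎

The generator is a recurrent network with bilinear layers. It runs Langevin dynamics projected onto polynomial features, and the projection can be computed from moments of the data.

### 2.4 General convex energies

Without any conditioning assum’s, we can still bound the amount of data.

**Theorem 3.** *There is an estimator that takes $n^{\mathrm{poly}(1/\varepsilon)}$ samples from any log-concave density $p$ on $\mathbb R^n$ and, with probability at least $0.9$, returns a density $\hat q$ with $\mathrm{KL}(p\|\hat q)\le\varepsilon n$. If $p$ is uniform on a convex body $K$, a sample of such size also determines $\operatorname{vol}(K)^{1/n}$ within a factor $1+\varepsilon$, with the same probability.*

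*Proof.* This is proved in appendix C. ∎

This estimator is not computationally efficient. It is the only result here that uses the recent proof of the Kannan–Lovász–Simonovits (KLS) conjecture, presented by Bizeul, Klartag & Lehec (2026).

### 2.5 Optimality of the running time

A *statistical query* algorithm adaptively chooses $M$ functions $\psi:\mathbb R^n\to[-1,1]$ and receives each $\mathbb E_p\psi$ up to an adversarial error $\tau$. This is the standard model for methods that estimate moments or average gradients, such as the least squares fit above.

**Theorem 4.** *Consider the one-hidden-layer energies $V(x)=\sum_{j=1}^n\varphi_j(u_j\cdot x)$ with $I\preceq\nabla^2V\preceq\frac32I$. Let $C/n\le\varepsilon\le c$. Suppose that, for each such energy, a statistical query algorithm returns $q$ with $\mathrm{KL}(p\|q)\le\varepsilon n$ with probability at least $1/2$. Then*

$$M/\tau^2\ge n^{c/\sqrt\varepsilon}.$$

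*For large $n$, achieving $\mathrm{TV}(p,q)\le1/2$ with that probability requires $M/\tau^2\ge n^{c\sqrt n}$.*

*Proof.* The hard instances are constructed in appendix D. ∎

For fixed $\kappa\ge3/2$, the exponent of $n$ in theorem 1(a) is therefore of the best possible order in this model.

## 3 Related work

Dai et al. (2017) showed that an entropy term for the generator makes the equilibrium energy informative, still at infinite capacity. Domingo-Enrich et al. (2021) give statistical guarantees for shallow energies with low-dimensional structure. Gatmiry et al. (2024) and Chen et al. (2024) learn Gaussian mixtures by piecewise polynomial regression of the score. Eldan (2011) proved that polynomially many samples do not determine the volume of a convex body, whereas theorem 3 recovers its $n$-th root. We know of no earlier polynomial bound for the full classes in theorems 1–3.

Bounding the likelihood by denoising errors is standard for diffusion models (Sohl-Dickstein et al., 2015; Kingma et al., 2021; Kong et al., 2023). Our contribution is that decoders of bounded degree suffice. Bizeul & Klartag (2025) reduce Lipschitz regression under log-concave laws to polynomial approximation rates. The differential identities behind lemma 1 are due to Klartag & Putterman (2023). We retain their curvature term and compare it with an order of vanishing, in the manner of the parabolic frequency of Poon (1996). Covariance bounds on tilts are a standard hypothesis in the theory of sampling (Chen & Eldan, 2022).

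The analysis of the generator combines the chaos expansion of Veretennikov & Krylov (1976) with classical Galerkin estimates (Thomée, 2006). The lower bound follows the hidden-direction method of Diakonikolas et al. (2017).

## 4 Outlook

Reconstruction error can serve as a nearly optimal energy at polynomial cost, when accuracy is measured per dimension. Two questions remain open here. The first is whether theorem 3 holds in polynomial time: exponential tails make the susceptibility infinite, and lemma 1 no longer applies. The second is whether gradient training of a standard architecture attains the bound of theorem 1.

## A Appendix: Technical points of section 2.2

In lemmas 1 and 2, $p$ has finite susceptibility and $w$ is given by (2). Every tilt in the definition of susceptibility is then sub-Gaussian about its mean, and this mean is Lipschitz in $\theta$.

For $g$ of polynomial growth and $r>s$, put $\Phi_r(y)=\mathbb E[g(Y_s)\mid Y_r=y]$. The derivatives of $\Phi_r$ and $U_r$ are polynomials in $y$ and in conditional moments. They therefore have polynomial growth, locally uniformly in $r$. Since $p_r$ has Gaussian tails, the differentiations and integrations by parts below are justified.

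Let $L_r=-\Delta+\nabla U_r\cdot\nabla$ and $\mathcal A_r=\frac12\Delta-\nabla U_r\cdot\nabla$, where $\Delta$ now denotes the Laplacian. We use Bochner's identity

$$\|L_rf\|_r^2=\|\nabla^2f\|_r^2+\int\nabla f^{\mathsf T}\,\nabla^2U_r\,\nabla f\;p_r.\tag{6}$$

Both $p_r$ and $\Phi_rp_r$ solve the heat equation, so $\partial_r\Phi=\mathcal A_r\Phi$. Consequently

$$(\partial_r-\mathcal A_r)\Phi^2=-|\nabla\Phi|^2,\qquad(\partial_r-\mathcal A_r)|\nabla\Phi|^2=-|\nabla^2\Phi|^2-2\nabla\Phi^{\mathsf T}\nabla^2U_r\nabla\Phi.$$

Integration by parts gives $\frac d{dr}\int Fp_r=\int(\partial_rF-\mathcal A_rF)\,p_r$. Put $H(r)=\|\Phi_r\|_r^2$ and $E(r)=\|\nabla\Phi_r\|_r^2$. Using (6) and then (2), we get

$$H'=-E,\qquad (wE)'\le-w\,\|L_r\Phi_r\|_r^2.\tag{7}$$

Define the clock $\tau(r)=\int_1^r du/w(u)$. For both choices of $w$, we have $\tau(r)=\log r+O(1)$ as $r\to\infty$.

**Lemma 1.** *Let $0<s<r$, and let $g\in L^2(p_s)$ be orthogonal to $\mathcal P_k$. Then*

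$$\big\|\mathbb E[g(Y_s)\mid Y_r]\big\|_r^2\le e^{-(k+1)(\tau(r)-\tau(s))}\,\|g\|_s^2.$$

In the strongly convex case the factor is $\big(\frac{1+s}{1+r}\big)^{k+1}$. It is attained by Gaussian data and Hermite polynomials.

*Proof.* Approximate $g$ by bounded functions and subtract their projections on $\mathcal P_k$. This reduces the claim to $g\ne0$ of polynomial growth. Gaussian convolution is injective, so $H>0$.

Since $E=\langle\Phi,L_r\Phi\rangle_r$, Cauchy–Schwarz gives $E^2\le H\|L_r\Phi\|_r^2$. By (7),

$$\Big(\frac{wE}H\Big)'=\frac{(wE)'}H+\frac{wE^2}{H^2}\le0.$$

As $d\log H/d\tau=-wE/H$, the function $\log H$ is convex in $\tau$.

We now bound its slope at infinity. Write $r=s+\sigma^{-2}$ and

$$N_g(z)=\mathbb E\big[g(Y_s)\,e^{\sigma z\cdot Y_s-\sigma^2|Y_s|^2/2}\big].$$

The substitution $y=z/\sigma$ gives $H(r)=\mathbb E[N_g(\xi)^2/N_1(\xi)]$. The coefficient of $\sigma^j$ in the exponential is a polynomial of degree at most $j$ in $Y_s$. The terms with $j\le k$ therefore contribute nothing to $N_g$.

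To bound the Taylor remainder, use $\sigma|z||Y_s|\le|z|^2/16+4\sigma^2|Y_s|^2$ and the Gaussian tails of $Y_s$. To bound $N_1$ from below, use Jensen's inequality. For small $\sigma$ we obtain

$$|N_g(z)|\le A\sigma^{k+1}e^{|z|^2/8},\qquad N_1(z)\ge e^{-A(1+|z|)},$$

where $A$ does not depend on $\sigma$ or $z$. Hence $H(r)=O(r^{-(k+1)})$, that is, $\log H\le-(k+1)\tau+O(1)$.

A convex function with this bound at $+\infty$ has slope at most $-(k+1)$ everywhere. The size of $A$, which may depend on the dimension, plays no role. Integrate the slope from $s'>s$ to $r$, use $H(s')\le\|g\|_s^2$, and let $s'\downarrow s$. ∎

**Lemma 2.** *Let $f$ be Lipschitz and $\Phi_s=\mathbb E[f(X)\mid Y_s=\cdot\,]$. For $s_0>0$,*

$$\int_{s_0}^\infty\operatorname{dist}_s(\Phi_s,\mathcal P_k)^2\,\frac{ds}{w(s)}\le\frac{4\,w(s_0)\,\|\nabla\Phi_{s_0}\|_{s_0}^2}{(k+1)^2}.$$

*If $V$ is strongly convex, then (5) holds.*

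*Proof.* It suffices to treat scalar $f$. Let $g$ be the component of $\Phi_s$ orthogonal to $\mathcal P_k$, normalized in $L^2(p_s)$, or $g=0$ if that component vanishes. Put $g_r=\mathbb E[g(Y_s)\mid Y_r=\cdot\,]$.

The quantity $\langle g_r,\Phi_r\rangle_r$ tends to $\operatorname{dist}_s(\Phi_s,\mathcal P_k)$ as $r\downarrow s$. By lemma 1 it tends to $0$ as $r\to\infty$. Polarizing $H'=-E$ shows that its derivative is $-\langle g_r,L_r\Phi_r\rangle_r$. Lemma 1 then gives

$$\operatorname{dist}_s(\Phi_s,\mathcal P_k)\le\int_s^\infty e^{-(k+1)(\tau(r)-\tau(s))/2}\;w(r)\|L_r\Phi_r\|_r\;d\tau(r).$$

In the variable $\tau$, the right side is a convolution with a kernel of integral $2/(k+1)$. By Young's inequality, the integral in the statement is at most

$$\frac4{(k+1)^2}\int_{s_0}^\infty w\,\|L_r\Phi_r\|_r^2\,dr.$$

By (7), this last integral is at most $w(s_0)E(s_0)$.

If $V$ is strongly convex, the posterior of $X$ given $Y_s$ has Poincaré constant at most $s$. Since $\nabla\Phi_s=\operatorname{Cov}(X,f\mid Y_s)/s$, we get $|\nabla\Phi_s|^2\le\mathbb E[|\nabla f|^2\mid Y_s]$. Letting $s_0\downarrow0$ proves (5). ∎

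**Lemma 3.** *Let $Y=X'+\xi$, where $\mathbb Ee^{u\cdot(X'-\mathbb EX')}\le e^{b|u|^2/2}$ for all $u$, with $b\ge1$. Let $k\ge1$ and $0<\zeta,\beta<1/2$. Given $(bnk)^{O(k)}/(\zeta^2\beta)$ samples, the following hold with probability at least $1-\beta$.*

*(i) The empirical Gram matrix of an orthonormal basis of $\mathcal P_k\subset L^2(Y)$ is within $\zeta$ of $I$ in operator norm.*

*(ii) Least squares regression of $X'$ on $\mathcal P_k$ has excess risk at most $\zeta^2$ over the best polynomial.*

*Proof.* Both claims are translation invariant, so assume $\mathbb EX'=0$. Let $P\in\mathcal P_k$ have largest coefficient $1$ in absolute value. Sub-Gaussian moment bounds give $\|P(Y)\|_4\le(bnk)^{O(k)}$.

With probability at least $1/2$ we have $|X'|^2\le2bn$. Translation by such a vector and passage to the Hermite basis change the largest coefficient by a factor of at most $(bnk)^{O(k)}$. Conditioning on $X'$ therefore gives $\|P(Y)\|_2\ge(bnk)^{-O(k)}$.

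Thus each of the at most $(n+1)^k$ orthonormal basis functions has fourth moment $(bnk)^{O(k)}$. Apply Chebyshev's inequality, in Frobenius norm, to the Gram matrix and to the matrix of correlations with $X'$. This gives (i), and the normal equations give (ii). ∎

In theorem 1 the lemma is applied with $X'=\sqrt t\,X$ and a union bound over the levels $t>0$. At $t=0$ the decoder is the sample mean.

**Lemma 4.** *Let $p$ be log-concave with covariance at least $I/\kappa$ and Poincaré constant at most $K$. For $0<s\le1/\kappa$,*

$$h(p_s)-h(p)\le6n(\kappa^2Ks)^{1/3}.$$

*Proof.* After whitening, the Poincaré constant is at most $\kappa K$ and the noise covariance is at most $\kappa sI$. Adding more independent noise increases entropy. We may therefore assume that $p$ is centered and isotropic, with $\kappa=1$ and $K\ge1$.

Let $W$ be the average of $m$ independent copies of $X$. Courtade et al. (2019) prove that $\sqrt m\,W$ can be coupled with $\xi$ so that $\mathbb E|\sqrt mW-\xi|^2\le nK/m$. Take this pair independent of $X$, and put

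$$Y=X+\sqrt s\,\xi,\qquad S=\nabla U_s(Y),\qquad J=\mathbb E|S|^2.$$

The function $U_s$ is convex, so Jensen's inequality gives $\mathbb EU_s(W)\le\mathbb EU_s(X)\le\mathbb EU_s(Y)$. The tangent inequality at $Y$ then gives $\mathbb E[S\cdot W]\le\mathbb E[S\cdot Y]=n$. By (1), $\mathbb E[\xi\mid Y]=\sqrt s\,S$. Hence

$$\sqrt s\,J=\mathbb E[S\cdot\xi]\le n\sqrt m+\sqrt{JnK/m},\qquad\text{so}\qquad J\le2n\sqrt{m/s}+\frac{nK}{ms}.$$

With $m=\lceil K^{2/3}s^{-1/3}\rceil$ this reads $J\le4nK^{1/3}s^{-2/3}$. Integrate de Bruijn's identity $\frac d{ds}h(p_s)=J/2$. At the lower endpoint, use the upper semicontinuity of entropy under weak convergence with convergent second moments. ∎

## B Appendix: Technical points of section 2.3

Put $\delta=\varepsilon/16$ and $\mu=p_\delta=e^{-U}$. Adding noise to the data gives samples of $\mu$, and $W_2^2(p,\mu)\le\delta n$. By (2), $I/2\preceq\nabla^2U\preceq I/\delta$.

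Unmarked norms are those of $L^2(\mu)$, and $L=-\Delta+\nabla U\cdot\nabla$. For centered $f$ in the domain of $L$, (6) and the Poincaré inequality give

$$\|\nabla^2f\|\le\|Lf\|,\qquad\|\nabla f\|\le\sqrt2\,\|Lf\|,\qquad\|f\|\le2\|Lf\|.$$

**Lemma 5.** *For $0<\eta\le\delta$ there is $k=O(\eta^{-2}\log(2/\eta))$ such that every $f$ in the domain of $L$ satisfies*

$$\min_{P\in\mathcal P_k}\|\nabla(f-P)\|\le\eta\|Lf\|.$$

*Proof.* By density, assume that $f$ is smooth, centered and constant outside a compact set. Let $r=\eta^2/9$. Let $Qf=\mathbb E[f(Y_\delta)\mid Y_{\delta+r}=\cdot\,]$, and let $S_r$ be convolution with $\mathcal N(0,rI)$. Then $S_r$ is the adjoint of $Q$, and $K=S_rQ$ satisfies $0\preceq K\preceq I$. The posterior has Poincaré constant at most $r$, so

$$\|g-Kg\|^2\le\langle g,g-Kg\rangle=\mathbb E\operatorname{Var}(g(Y_\delta)\mid Y_{\delta+r})\le r\|\nabla g\|^2.$$

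Integration by parts under the posterior gives

$$\nabla Qf=\frac{\operatorname{Cov}(Y_\delta,f\mid Y_{\delta+r})}r=Q\nabla f-\operatorname{Cov}(\nabla U,f\mid Y_{\delta+r}).$$

By the posterior Poincaré inequality, the last term has $L^2$ norm at most $(r/\delta)\|\nabla f\|$. Since $S_r$ is a contraction and commutes with $\nabla$,

$$\|\nabla(f-Kf)\|\le\sqrt r\,\|\nabla^2f\|+\frac r\delta\|\nabla f\|\le\frac{2\eta}3\|Lf\|.$$

Apply the dual form of lemma 1 between the levels $\delta+r/2$ and $\delta+r$, where $w\le3$. It gives $P_0\in\mathcal P_k$ with

$$\|S_{r/2}Qf-P_0\|_{\delta+r/2}\le e^{-kr/12}\|f\|.$$

Gaussian integration by parts shows that $\|\nabla S_{r/2}\varphi\|\le\sqrt{2/r}\,\|\varphi\|_{\delta+r/2}$. So the polynomial $P=S_{r/2}P_0$ satisfies

$$\|\nabla(Kf-P)\|\le2\sqrt{2/r}\,e^{-kr/12}\|Lf\|.$$

This is at most $\frac\eta3\|Lf\|$ for the stated $k$. ∎

**Proof of theorem 2.**

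*The generator.* Define $L_k$ on $\mathcal P_k$ by $\langle L_kP,P'\rangle=\langle\nabla P,\nabla P'\rangle$. Let $\Lambda_t$ be the random linear functional on $\mathcal P_k$ that solves

$$d\Lambda_t(P)=-\Lambda_t(L_kP)\,dt+\sqrt2\,\Lambda_t(\nabla P)\cdot dB_t,\qquad\Lambda_0(P)=\mathbb E_\mu P.\tag{8}$$

This is a finite linear system whose coefficients depend only on moments of $\mu$. The ideal generator outputs $\Lambda_{t_*}(x)=(\Lambda_{t_*}(x_i))_{i\le n}$ at time $t_*=\log(32/\varepsilon)$.

Let $\Pi$ be the orthogonal projection on $\mathcal P_k$, and extend $\Lambda_t$ by $\Lambda_t(f)=\Lambda_t(\Pi f)$. For $r\ge0$ put

$$(\mathcal Tf)(r)=\sqrt2\,\nabla e^{-rL}f,\qquad(\mathcal T_kf)(r)=\sqrt2\,\nabla e^{-rL_k}\Pi f.$$

Norms of these objects, and of their iterates, include integration over the time variables. The spectral theorem and (6) give

$$\|\mathcal Tf\|^2=\operatorname{Var}f,\qquad\|\mathcal T_kf\|^2=\operatorname{Var}\Pi f,\qquad\|\nabla\mathcal Tf\|^2\le\|\nabla f\|^2-\tfrac12\|\mathcal Tf\|^2.\tag{9}$$

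In particular, $\|\mathcal T^jf\|$ is non-increasing in $j$. Summing the last inequality over the iterates gives $\|\mathcal T^jf\|^2\le2\|\nabla f\|^2/j$.

*The projection error.* We claim that

$$\|\mathcal Tf-\mathcal T_kf\|\le3\eta\|\nabla f\|.\tag{10}$$

Let $Rf\in\mathcal P_k$ minimize $\|\nabla(f-P)\|$ and have the same mean as $f$. Solve $Lz=f-Rf$. Then $\|f-Rf\|^2=\langle\nabla(f-Rf),\nabla(z-Rz)\rangle$, so lemma 5 gives $\|f-Rf\|\le\eta\|\nabla(f-Rf)\|$.

Put $u=e^{-rL}f$, $v=e^{-rL_k}Rf$, $d=u-v$ and $\rho=u-Ru$. For every $P\in\mathcal P_k$ we have $\langle d',P\rangle+\langle\nabla d,\nabla P\rangle=0$. Taking $P=d-\rho$ gives

$$\tfrac12(\|d\|^2)'+\|\nabla d\|^2=\langle d',\rho\rangle+\|\nabla\rho\|^2\le\eta^2\big(2\|Lu\|^2+\|Lu\|\,\|L_kv\|\big).$$

Both $\int\|Lu\|^2dr$ and $\int\|L_kv\|^2dr$ are at most $\|\nabla f\|^2/2$, and $\|d(0)\|\le\eta\|\nabla f\|$. Integrating yields $\|\mathcal Tf-\mathcal T_kRf\|\le2\eta\|\nabla f\|$. By (9), $\|\mathcal T_k(f-Rf)\|\le\eta\|\nabla f\|$. This proves (10).

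*Comparison with Langevin dynamics.* Let $dX_t=-\nabla U(X_t)\,dt+\sqrt2\,dB_t$, with $X_0\sim\mu$ independent of $B$. Then $X_t\sim\mu$ for all $t$. Put $\Gamma_t(f)=\mathbb E[f(X_t)\mid B]$. Two solutions driven by the same $B$ approach each other at rate $1/2$, and $\operatorname{tr}\operatorname{Cov}\mu\le2n$. Hence

$$\mathbb E|X_{t_*}-\Gamma_{t_*}(x)|^2\le2ne^{-t_*}=\varepsilon n/16.$$

Itô's formula gives

$$\Gamma_t(f)=\mathbb E_\mu f+\int_0^t\Gamma_r\big((\mathcal Tf)(t-r)\big)\cdot dB_r,\qquad\Lambda_t(f)=\mathbb E_\mu f+\int_0^t\Lambda_r\big((\mathcal T_kf)(t-r)\big)\cdot dB_r.$$

Jensen's inequality gives $\mathbb E|\Gamma_t(f)|^2\le\|f\|^2$. The same bound holds for $\Lambda_t$, because by (9) and Itô's isometry it holds inductively for each Picard iterate of the second equation.

For all $j\ge0$, all $t$, and all vector-valued $f$ with $\nabla f\in L^2(\mu)$, we claim that

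$$\big(\mathbb E|\Lambda_t(f)-\Gamma_t(f)|^2\big)^{1/2}\le3j\eta\|\nabla f\|+2\|\mathcal T^jf\|.\tag{11}$$

The case $j=0$ follows from the two bounds just proved. For the induction step, write the difference as the sum of the stochastic integrals of $\Lambda_r((\mathcal T_kf-\mathcal Tf)(t-r))$ and of $(\Lambda_r-\Gamma_r)((\mathcal Tf)(t-r))$. By (10), the first has norm at most $3\eta\|\nabla f\|$. By the induction hypothesis and Minkowski's inequality, the second has norm at most $3j\eta\|\nabla\mathcal Tf\|+2\|\mathcal T^{j+1}f\|$. Now use (9).

For $f=x$, the right side of (11) is at most $\sqrt n\,(3j\eta+3/\sqrt j)$. Take $j=\lceil576/\varepsilon\rceil$ and $\eta=\sqrt\varepsilon/(24j)$. The error is then at most $\sqrt{\varepsilon n}/4$, and $k=O(\varepsilon^{-3}\log(2/\varepsilon))$.

*Finite samples and finite steps.* Put $b=k/\delta$. Conditioning on $X$ and expanding in Hermite polynomials of the noise shows that $\|\nabla P\|^2\le b\|P\|^2$ on $\mathcal P_k$. So $\|L_k\|\le b$.

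Define $\hat L_k$ and $\hat\Lambda_0$ using the empirical measure in place of $\mu$. Under conclusion (i) of lemma 3, we have $\|\hat L_k-L_k\|\le4b\zeta$ and $\|\hat\Lambda_0-\Lambda_0\|\le\zeta$. Let $\hat\Lambda$ be the Euler scheme for the empirical version of (8), with step $\alpha\le1$, interpolated in the usual way. The generator $G$ maps the Brownian increments to $\hat\Lambda_{t_*}(x)$.

Measure random functionals in the norm

$$[\Lambda]^2=\sup_{P\in\mathcal P_k,\ \|P\|\le1}\mathbb E\,\Lambda(P)^2.$$

Then $\mathbb E|\Lambda(\nabla P)|^2\le b[\Lambda]^2\|P\|^2$, with no dependence on $n$. Also $[\Lambda_t]\le1$, and $[\Lambda_t-\Lambda_r]^2\le Cb^2\alpha$ for $|t-r|\le\alpha$. Subtract the two integral equations and put $e(t)=\sup_{r\le t}[\hat\Lambda_r-\Lambda_r]^2$. We obtain

$$e(t)\le C\zeta^2+Ct_*b^2\int_0^t\big(e(r)+\zeta^2+b^2\alpha\big)\,dr.$$

By Grönwall's lemma, $e(t_*)\le\varepsilon/32$ for some $\zeta,\alpha=e^{-\mathrm{poly}(1/\varepsilon)}$. Both functionals send the constant $1$ to $1$, and each coordinate has variance at most $2$ under $\mu$. So $\mathbb E|G-\Lambda_{t_*}(x)|^2\le\varepsilon n/16$.

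The four errors (smoothing, finite time, projection and discretization) are each at most $\sqrt{\varepsilon n}/4$. The triangle inequality completes the proof. ∎

## C Appendix: Technical points of section 2.4

We use two known results.

- **KLS theorem** (Bizeul et al., 2026). A log-concave law has Poincaré constant at most $C$ times the largest eigenvalue of its covariance.
- **Contraction theorem** (Caffarelli, 2000). If $\nabla^2U\preceq\beta I$ and $\nabla^2W\succeq\alpha I$, the optimal transport map from $e^{-U}$ to $e^{-W}$ is $\sqrt{\beta/\alpha}$-Lipschitz. It is smooth when both densities are smooth and positive.

**Proof of theorem 3.** Polynomially many samples give, with probability $0.99$, affine coordinates in which $|\mathbb EX|\le1$ and $I/2\preceq\operatorname{Cov}X\preceq2I$. We construct a finite family $\mathcal Q$, with $\log|\mathcal Q|\le n^{\mathrm{poly}(1/\varepsilon)}$, such that every such $p$ has $\min_{q\in\mathcal Q}\mathrm{KL}(p\|q)\le2\varepsilon n$.

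By lemma 4 and the KLS theorem, the choice $s=c\varepsilon^3$ gives $h(p_{2s})\le h(p)+\varepsilon n$. Let $\mu=p_s=e^{-U}$, so that $0\preceq\nabla^2U\preceq I/s$. Let $\mu'\propto e^{-t|x|^2/2}\mu$ with $0<t\le1$. Jensen's inequality gives $\mathrm{KL}(\mu'\|\mu)\le Ctn$.

The optimal map $S$ from $\mu$ to $\mu'$ is $(st)^{-1/2}$-Lipschitz. As in Cordero-Erausquin (2002), a change of variables, the convexity of $U$ and an integration by parts give

$$\mathrm{KL}(\mu'\|\mu)=\mathbb E_\mu[U\circ S-U-\log\det\nabla S]\ge\mathbb E_\mu\operatorname{tr}(\nabla S-I-\log\nabla S).$$

For $\lambda>0$ we have $(\lambda-1)^2\le2\max(1,\lambda)(\lambda-1-\log\lambda)$. Hence $\mathbb E_\mu|\nabla S-I|^2\le Cn\sqrt{t/s}$. By the KLS theorem, a translate $\mu''$ of $\mu'$ satisfies $W_2^2(\mu,\mu'')\le Cn\sqrt{t/s}$. Take $t=c\varepsilon^2s^3$, so that this is at most $\varepsilon sn/9$.

By the contraction theorem, $\mu''$ is the law of $F(\xi)$ for a $t^{-1/2}$-Lipschitz map $F$, and $\mathbb E|F(\xi)|^2\le Cn$. Truncating the Hermite expansion of $F$ at degree $k=\lceil9/(t\varepsilon s)\rceil$ costs at most $n/(tk)\le\varepsilon sn/9$ in squared error.

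Fix a $\frac13\sqrt{\varepsilon sn}$-net of the ball of radius $C\sqrt n$ in the space of polynomial maps of degree at most $k$, for the Gaussian $L^2$ norm. Its log-cardinality is $n^{\mathrm{poly}(1/\varepsilon)}$. Some element of the net sends $\xi$ to a law $\nu$ with $W_2^2(\mu,\nu)\le\varepsilon sn$.

Write $\nu_r=\nu*\mathcal N(0,rI)$, and let $\mathcal Q$ consist of the densities $\nu_{3s}$ arising from the net. Joint convexity of KL, applied to an optimal coupling, gives

$$\mathrm{KL}(p_{2s}\|\nu_s)\le\frac{W_2^2(\mu,\nu)}{2s}\le\frac{\varepsilon n}2.$$

By Jensen's inequality, $-\log\nu_{3s}(x)\le-\mathbb E\log\nu_s(x+\sqrt{2s}\,\xi)$. Therefore

$$\mathrm{KL}(p\|\nu_{3s})\le h(p_{2s})-h(p)+\mathrm{KL}(p_{2s}\|\nu_s)\le2\varepsilon n.$$

Now take $N$ fresh samples and put the uniform prior on $\mathcal Q$. Let $\hat q$ be the average of the first $N$ Bayes predictive densities, as in Yang & Barron (1999). The mixture of the product laws dominates each one divided by $|\mathcal Q|$. The chain rule and convexity of KL then give

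$$\mathbb E\,\mathrm{KL}(p\|\hat q)\le2\varepsilon n+\frac{\log|\mathcal Q|}N.$$

Markov's inequality and a rescaling of $\varepsilon$ prove the first claim.

For uniform data on $K$, let $\hat h=\min_{q\in\mathcal Q}\frac1N\sum_i-\log q(x_i)$. Each product $\prod_iq(x_i)/p(x_i)$ has mean at most $1$. So with probability $0.99$,

$$\hat h\ge\log\operatorname{vol}K-\frac{\log(100|\mathcal Q|)}N.$$

For the best $q\in\mathcal Q$, Pinsker's inequality gives $\mathbb E_p[\log(p/q)]^+\le\mathrm{KL}(p\|q)+\mathrm{TV}(p,q)\le3\sqrt\varepsilon\,n$. So with probability $0.99$, $\hat h\le\log\operatorname{vol}K+300\sqrt\varepsilon\,n$. Replace $\varepsilon$ by $c\varepsilon^2$, output $e^{\hat h/n}$, and undo the known affine change of coordinates. ∎

## D Appendix: Technical points of section 2.5

Let $\gamma$ denote the standard Gaussian density, in any dimension.

**Lemma 6.** *For every even $m\ge40$ there is $f:\mathbb R\to[-0.1,0.1]$, orthogonal in $L^2(\gamma)$ to all polynomials of degree less than $m$, such that*

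$$\mathbb E_\gamma f^2\ge c/m^2,\qquad|(\log(1+f))''|\le1/5.$$

*Proof.* Let $v$ be the multiple of $e^{x^2/2}\frac{d^m}{dx^m}e^{-x^2}$ with $v(0)=1$. Integration by parts gives the orthogonality. The function $v$ is even and solves $v''=(x^2-\lambda)v$, with $\lambda=2m+1$.

The quantity $v'^2+(\lambda-x^2)v^2$ has derivative $-2xv^2$. On $[0,\infty)$ it therefore decreases from $\lambda$ to $0$. For $0\le x\le\sqrt\lambda$ this gives $|v'|\le\sqrt\lambda$, $|v|\le1+\lambda$ and $|v''|\le\lambda$.

For $x\ge\sqrt\lambda$, the function $v^2$ is convex and tends to $0$. Hence $|v|$ and $|v'|$ are non-increasing there, and $(x-\sqrt\lambda)|v'(x)|\le1+\lambda$. Since $(x^2-\lambda)v^2\le v'^2$, we get $|v''|\le x|v'|\le3\lambda$.

On $[0,1]$ we have $|v|\le2$, so variation of constants gives $|v-\cos(\sqrt\lambda x)|\le\lambda^{-1/2}$. Thus $\mathbb E_\gamma v^2\ge c$. The function $f=v/(20\lambda)$ has all the stated properties. ∎

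**Proof of theorem 4.** Let $m$ be even with $40\le m\le\sqrt n/2$. Let $O=(u_1,\dots,u_n)$ be a uniformly random orthonormal basis, and put

$$p_O(x)=\gamma(x)\prod_{j\le n/2}\big(1+f(u_j\cdot x)\big).$$

The Hessian of its energy lies between $\frac45I$ and $\frac65I$. A fixed rescaling of $x$ puts it in the stated class.

*Queries reveal little.* Fix a query $\psi$ and insert the factors of $p_O$ one at a time. Given $u_1,\dots,u_{j-1}$, the vector $u=u_j$ is uniform on the sphere of a subspace of dimension $d\ge n/2$. Integrate out the first $j-1$ coordinates. The $j$-th change in $\mathbb E\psi$ then has the form

$$\beta(u)=\langle\tilde\psi,f_u\rangle_\gamma,\qquad f_u(x)=f(u\cdot x),\quad|\tilde\psi|\le1.$$

The Hermite expansion of $f$ starts at degree at least $m$, so $|\langle f_u,f_{u'}\rangle_\gamma|\le(u\cdot u')^m$. With $u'$ an independent copy of $u$,

$$\mathbb E\beta^2=\langle\tilde\psi,\mathbb E[\beta(u)f_u]\rangle_\gamma\le\big(\mathbb E\,|\beta(u)\beta(u')|\,(u\cdot u')^m\big)^{1/2}\le\big(\mathbb E\beta^2\cdot\mathbb E(u\cdot u')^m\big)^{1/2}.$$

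Hence $\mathbb E\beta^2\le(m/d)^{m/2}\le n^{-m/4}$. Summing the changes gives

$$\mathbb E_O\big(\mathbb E_{p_O}\psi-\mathbb E_\gamma\psi\big)^2\le n^{2-m/4}\le n^{-m/5}.\tag{12}$$

Suppose $M/\tau^2\le n^{m/5}/10$, and fix the algorithm's random seed. Let $q$ be its output when every query is answered by $\mathbb E_\gamma\psi$. This $q$ does not depend on $O$. By (12) and Chebyshev's inequality, all these answers are valid for $p_O$ with probability at least $0.9$.

*A fixed output is far from most $p_O$.* By lemma 6, $\mathbb E_\gamma\sqrt{1+f}\le e^{-c/m^2}$. So $\int\sqrt{p_O\gamma}\le e^{-2b}$, where $b=c'n/m^2$ for a universal $c'>0$. Assume $b\ge10$. The set $A_O=\{p_O\ge\gamma\}$ satisfies

$$\gamma(A_O)\le e^{-2b},\qquad p_O(A_O)\ge1-e^{-2b}.$$

Let $F=\{x:\Pr_O(x\in A_O)>e^{-b}\}$. Then $\gamma(F)\le e^{-b}$. The set $F$ is rotation invariant, so $p_O(F)$ does not depend on $O$, and (12) gives $p_O(F)\le e^{-b}+n^{-m/10}$.

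Thus $p_O(A_O\setminus F)\ge0.9$, while $\mathbb E_O\,q(A_O\setminus F)\le e^{-b}$. With probability at least $0.9$ we have $q(A_O\setminus F)\le10e^{-b}$. In that case

$$\mathrm{TV}(p_O,q)\ge0.8,\qquad\mathrm{KL}(p_O\|q)\ge0.9\,(b-\log10)-\log2\ge b/2.$$

Take the largest even $m$ for which $b/2>\varepsilon n$. Then $m=\Theta(1/\sqrt\varepsilon)$, and the conditions on $m$ and $b$ hold for $C/n\le\varepsilon\le c$. Averaged over $O$, the algorithm succeeds with probability at most $0.2$, which proves the first bound. The choice $\varepsilon=C/n$ gives the bound for total variation. ∎
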